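\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\PT}{\mathrm{P}^{(T)}}
\newcommand{\ET}{\mathbb{E}^{(T)}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{o_{\mathrm{P}}}
\newcommand{\Op}{O_{\mathrm{P}}}
\newcommand{\ind}{\mathbf{1}}

\title{Local Asymptotic Mixed Normality Is Necessary\\ for Classical Inference in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{AWZa} proved that a bandit with asymptotically deterministic arm counts is locally asymptotically normal, so that classical inference applies. We prove a converse, for every sampling scheme whose counts have a definite order of magnitude. The two-sided Wald intervals for an arm have correct coverage under all local alternatives if and only if the experiment is Locally Asymptotically Mixed Normal (LAMN) in that arm's parameter. If it is not, no other critical values give exact coverage. Moreover, under a first-moment condition on the standard error, no confidence sets of any kind then combine nominal coverage with the length of the Wald intervals. We also characterize validity for all linear combinations of the arms and for the treatment effect. When arms share parameters, the converse is false.
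\end{abstract}

\section{Introduction}

Consider a bandit with $K\ge 2$ arms and horizon $T$. Arm $k$ has i.i.d.\ potential outcomes $Z_{k,t}$, independent across arms, whose law is indexed by a real parameter $\theta_k$. In round $t$ an arm $A_t$ is chosen on the basis of the past, and $Y_t=Z_{A_t,t}$ is recorded. Write $D_{k,T}$ for the number of pulls of arm $k$. A statistician who ignores the adaptivity reports the Wald interval $\hat\theta_k\pm z\,\widehat{\mathrm{se}}_k$. We ask for which sampling schemes this interval, or any confidence set equally short, is valid.

The known sufficient condition is that the counts be asymptotically deterministic, which is the stability condition of \citet{LW82}. Under a condition of this type, \citet{AWZa} obtain Local Asymptotic Normality (LAN); see also \citet{HKZ24} and \citet{Shen26}. When the arms are $O(T^{-1/2})$ apart, the limit experiment is in general only Locally Asymptotically Quadratic (LAQ), and \citet{AWZb} take the view that nothing short of a deterministic allocation restores standard inference. The evidence for necessity, however, concerns particular algorithms \citep{ZJM20,PK25}. The closest result is that of \citet{Han26}, who shows that under Gaussian Thompson sampling and its generalizations an arm's $t$-statistic is asymptotically normal exactly when the arm is stable. Likewise, the lower bounds on the length of confidence intervals in \citet{KDLMW21} are worst-case bounds over designs.

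We settle the question for arbitrary schemes. Our main result, Proposition~\ref{prop:main}, shows that the following properties of an arm are equivalent.
\begin{itemize}
\item[(i)] The experiment is LAMN in $\theta_k$.
\item[(ii)] The law of the scaled count $D_{k,T}$ does not respond to local changes in $\theta_k$.
\item[(iii)] The two-sided Wald intervals have nominal coverage under all local alternatives.
\item[(iv)] The absolute $t$-statistic is asymptotically pivotal, with any limit law.
\item[(v)] At every level, some confidence set has at least nominal coverage and is on average no longer, in units of the standard error, than the Wald interval.
\end{itemize}
Property (v) joins the list under a first-moment condition on the standard error. It is classical that (i) and (ii) are equivalent and imply the others \citep{Jeg95,LCY00}. The new implications lead from (iv) and from (v) back to (i). The first is a converse of Wilks' theorem for scalar LAQ experiments. The second says that every scheme that reacts to local differences pays for it at the inference stage. This cost cannot be removed by reweighting \citep{Hadad21}, bias correction \citep{WCL26} or simulation, even if the scheme and all other arms are known. We prove that the cost is positive; we do not compute it.

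These statements are delicate. Stop a Brownian motion with drift $h$ when it hits the line $t\mapsto Lt-1$. The stopping time is informative, yet the squared $t$-statistic is exactly $\chi^2_1$ for every $h\le L$ (\citealp{Shu68}; see also \citealp{BNC84}). So no expansion around a single parameter value can give the converse. Averaging does not give it either, since under a smooth prior Wald intervals have approximately nominal coverage for very general designs \citep{Wood89}. We use Fourier analysis on the whole local parameter space, and a version of the admissibility argument of \citet{Blyth51} and \citet{Joshi69}.

Section~\ref{sec:ass} states the assumptions. Section~\ref{sec:main} proves the main result, together with versions for all linear combinations of the arms, for the treatment effect, and for finite samples. Section~\ref{sec:ex} gives three examples that delimit these results. One of them is a linear bandit that is not LAMN although all its Wald statistics are valid.

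\section{Assumptions}\label{sec:ass}

Fix $\theta=(\theta_1,\dots,\theta_K)$ in an open subset of $\R^K$. Nothing is assumed about the ordering of the arms, so ties are allowed.

\begin{assumption}\label{ass:dqm}
Arm $k$ has a strictly positive, jointly measurable density $f_k(\cdot\,|\,\theta_k)$ with respect to a $\sigma$-finite measure. It is Differentiable in Quadratic Mean (DQM) at $\theta_k$, with score $\dot\ell_k$ and Fisher information $J_k\in(0,\infty)$.
\end{assumption}

Given sequences $n_k=n_{k,T}\to\infty$ and $h\in\R^K$, let $\PT_h$ be the law of the data at the parameter with components $\theta_k+h_k/\sqrt{n_k}$.

\begin{assumption}\label{ass:scheme}
\begin{itemize}
\item[(a)] The conditional law of $A_{t+1}$ given the first $t$ rounds may depend on $T$, but not on the parameter.
\item[(b)] For each $k$, $n_k/D_{k,T}=\Op(1)$ under $\PT_0$, and $D_{k,T}/n_k=\Op(1)$ under every $\PT_h$.
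\end{itemize}
\end{assumption}

For property (v) only, we also need the expected standard error to have its natural order:
\begin{equation}\label{eq:moment}
\limsup_{T\to\infty}\ \ET_0\sqrt{n_k/\max(D_{k,T},1)}<\infty .
\end{equation}

\begin{remark}
Every scheme whose sampling probabilities are bounded below by a positive constant satisfies Assumption~\ref{ass:scheme}(b) and \eqref{eq:moment} with $n_k=T$. Assumption~\ref{ass:scheme}(b) also holds if the ratios $D_{k,T}/n_k$ converge to positive constants under $\PT_0$, as in \citet{AWZa}, where $n_k$ is $T$ or $\log T$. This follows from the contiguity argument in the proof of Proposition~\ref{prop:limit}.
\end{remark}

Define, with an arbitrary convention when $D_{k,T}=0$,
\[
X_{k,T}=\frac{\sqrt{n_k}}{J_kD_{k,T}}\sum_{t=1}^T\ind_{\{A_t=k\}}\dot\ell_k(Y_t),
\qquad
V_{k,T}=\frac{n_k}{J_kD_{k,T}} .
\]
The reported estimates and standard errors are of maximum likelihood type.

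\begin{assumption}\label{ass:est}
Under $\PT_0$, $\hat X_{k,T}\equiv\sqrt{n_k}(\hat\theta_k-\theta_k)=X_{k,T}+\op(1)$ and $\hat V_{k,T}\equiv n_k\,\widehat{\mathrm{se}}_k^2=V_{k,T}+\op(1)$.
\end{assumption}

\begin{remark}
Student's statistic is covered for every reward law with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Use the submodel with score $(y-\mu)/\sigma^2$ from \citet[Example 25.16]{vdV98}, whose parameter equals the mean to first order.
\end{remark}

For $c\in\R^K\setminus\{0\}$, put $S_c(v)=(\sum_kc_k^2v_k)^{1/2}$ and
\[
\tau_{c,T}(h)=\frac{c'(\hat X_T-h)}{S_c(\hat V_T)} .
\]
This is the usual $t$-statistic for $\sum_kc_k\sqrt{n_k}\,\theta_k$, centered at its true value under $\PT_h$. Write $\phi_v$ for the $\mathcal N(0,v)$ density, $\phi=\phi_1$, and $\gamma(z)=\int_{-z}^z\phi$.

Let $I_T$ be jointly measurable confidence sets for $c'h$, with Lebesgue measure $|I_T|$. They may be randomized, and they may depend on $\theta$ and on the scheme. We say that they \emph{match the Wald interval at $z$} if, for every $h$ under consideration and every $B<\infty$,
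\begin{equation}\label{eq:match}
\liminf_{T\to\infty}\PT_h(c'h\in I_T)\ge\gamma(z),
\qquad
\limsup_{T\to\infty}\ET_h\min\Big\{\frac{|I_T|}{S_c(V_T)},B\Big\}\le 2z .
\end{equation}
The second condition holds, for instance, for an interval of the Wald length centered at an arbitrary estimator.

\section{Necessity of Local Asymptotic Mixed Normality}\label{sec:main}

Section~\ref{sec:limit} reduces the problem to limit experiments. Sections~\ref{sec:scalar} and~\ref{sec:multi} solve it there, and Section~\ref{sec:bandit} returns to the bandit. Section~\ref{sec:finite} treats finite samples.

\subsection{Quadratic limit experiments}\label{sec:limit}

A \emph{quadratic experiment} of dimension $d$ is a family $(\PP_h)_{h\in\R^d}$ of probability laws of a pair $(X,V)\in\R^d\times(0,\infty)^d$ such that
\[
L_h\equiv\frac{\dd\PP_h}{\dd\PP_0}=\exp\sum_k\Big(\frac{h_kX_k}{V_k}-\frac{h_k^2}{2V_k}\Big).
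\]
Equivalently, there is a $\sigma$-finite measure $m$ with
\begin{equation}\label{eq:m}
\PP_h(\dd x,\dd v)=\prod_k\phi_{v_k}(x_k-h_k)\;m(\dd x,\dd v).
\end{equation}
Under $\PP_h$ we write $U_k=(X_k-h_k)/\sqrt{V_k}$ and $\tau_c=c'(X-h)/S_c(V)$.

The experiment is \emph{mixed normal} if $m(\dd x,\dd v)=\dd x\,\nu(\dd v)$ for some $\nu$, that is, if $U$ is standard normal and independent of $V$. This holds if and only if the law of $V$ is free of $h$. Indeed, the latter means $\E_0[L_h\,|\,V]=1$ for all $h$, which specifies the conditional moment generating function of $X$.

\begin{proposition}\label{prop:limit}
Let Assumptions~\ref{ass:dqm}--\ref{ass:est} hold.
\begin{itemize}
\item[(a)] Every subsequence has a further subsequence along which, under each $\PT_h$, both $(X_T,V_T)$ and $(\hat X_T,\hat V_T)$ converge in law to $\PP_h$, where $(\PP_h)$ is a quadratic experiment. Moreover, $\sum_kw_k/V_k=1$ a.s.\ for constants $w_k\ge0$.
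\item[(b)] Suppose \eqref{eq:match} holds for all $h$ in a linear subspace $H$. Then each such limit experiment admits a measurable $\psi(\delta)=\psi(\delta;X,V)\in[0,1]$, $\delta\in\R$, such that, with $|\psi|=\int\psi(\delta)\,\dd\delta$,
\begin{equation}\label{eq:psi}
\E_h\psi(c'h)\ge\gamma(z),\qquad \E_h\big[|\psi|/S_c(V)\big]\le2z,
\end{equation}
for almost every $h$ on each line in $H$ along which $c'h$ is not constant.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The expansion is that of \citet[Proposition 1]{AWZa}; we check that tightness suffices for it. Generate the data from a random seed and one i.i.d.\ list per arm, whose $i$-th entry is revealed at the arm's $i$-th pull. For arm $k$, let $(1+W_i/2)^2$, with $W_i>-2$, be the likelihood ratio of entry $i$, and let $\dot\ell_{k,i}$ be its score. DQM gives $n_k\E(W_i-h_k\dot\ell_{k,i}/\sqrt{n_k})^2\to0$, and positivity gives $\E W_i=-\E W_i^2/4$. By Kolmogorov's inequality and the law of large numbers, uniformly in $j\le Bn_k$,
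\[
\sum_{i\le j}W_i=\frac{h_k}{\sqrt{n_k}}\sum_{i\le j}\dot\ell_{k,i}-\frac{h_k^2J_kj}{4n_k}+\op(1),
\qquad
\sum_{i\le j}W_i^2=\frac{h_k^2J_kj}{n_k}+\op(1),
\]
and $\max_{i\le j}|W_i|=\op(1)$. Expand the logarithm and take $j=D_{k,T}$. The likelihood ratio $L_{h,T}$ of the data then satisfies $L_{h,T}=L_h(X_T,V_T)+\op(1)$ under $\PT_0$, and $(X_T,V_T)$ is tight in $\R^K\times(0,\infty)^K$.

The event $\{D_{k,T}\le Bn_k\text{ for all }k\}$, and the data on this event, are determined by the seed and the first $\lfloor Bn_k\rfloor$ entries of each list. The laws of these entries under $h$ are contiguous to their laws under $0$. Assumption~\ref{ass:scheme}(b) therefore makes $\PT_h$ contiguous to $\PT_0$. Prohorov's theorem and Le Cam's third lemma give the convergence. Finally, $\sum_kD_{k,T}=T$ gives the constraint, with $w_k$ a limit point of the bounded sequence $n_k/(J_kT)$.

(b) The measures $\PT_0\big(\delta\in I_T,\ (X_T,V_T)\in\cdot\,\big)\,\dd\delta$ are dominated by Lebesgue measure times the law of $(X_T,V_T)$. Along a further subsequence they converge, against bounded continuous functions with compact support in $\delta$, to $\psi\,\dd\delta\,\dd\PP_0$ with $0\le\psi\le1$. To change measure, replace $L_{h,T}$ by $\min\{L_h(X_T,V_T),B\}$. The $L^1$ error tends to $1-\E_0\min(L_h,B)$, which vanishes as $B\to\infty$. Parametrize the line so that $c'h(\delta)=\delta$. For continuous, compactly supported $\pi$ and $g$ we obtain
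\begin{align*}
\int\pi(\delta)\,\PT_{h(\delta)}(\delta\in I_T)\,\dd\delta&\to\int\pi(\delta)\,\E_{h(\delta)}\psi(\delta)\,\dd\delta,\\
\ET_h\Big[g(V_T)\int_{I_T}\pi\Big]&\to\E_h\Big[g(V)\int\pi\psi\Big].
\end{align*}
The first limit and Fatou's lemma give the first inequality in \eqref{eq:psi}. The second inequality follows on letting $0\le\pi\uparrow1$ and $0\le g\uparrow1/S_c$.
\end{proof}

\subsection{One parameter}\label{sec:scalar}

In this subsection $d=1$, and the experiment need not come from a bandit. Integrate the identity $\int\phi_v(x-h)\,\dd m=1$ against $(1+h^2)^{-1}\dd h$ and keep only the region $|h-x|\le1$. This shows that, for a universal constant $C$,
\begin{equation}\label{eq:mass}
\int\frac{m(\dd x,\dd v)}{(1+x^2)(1+\sqrt v)}\le C .
\end{equation}
For a function $G(\xi,v)$, define
\[
\Lambda(G)=\int\Big(\int e^{i\xi x}G(\xi,v)\,\dd\xi\Big)\,m(\dd x,\dd v).
\]

\begin{lemma}\label{lem:fourier}
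Let $m$ be a measure on $\R\times[0,\infty)$ that satisfies \eqref{eq:mass}. Suppose that
\begin{equation}\label{eq:null}
\Lambda\big(\chi(\xi)e^{-t\xi^2v/2}\big)=0\qquad\text{for all }t\in(0,1)\text{ and }\chi\in C_c^\infty(\R\setminus\{0\}).
\end{equation}
Then $m(\dd x,\dd v)=\dd x\,\nu(\dd v)$ for some measure $\nu$.
\end{lemma}

\begin{proof}
Fix $\xi_0\ne0$, put $s=\xi_0^2/4$, and take a compact interval $I$ around $\xi_0$ on which $|\xi^2/4-s|\le s/4$. For $G$ supported in $\xi\in I$, two integrations by parts and \eqref{eq:mass} give
\[
|\Lambda(G)|\le C_I\|G\|,\qquad \|G\|\equiv\sup_{\xi,v}\,(1+\sqrt v)\big(|G|+|\partial_\xi^2G|\big).
\]
Let $\chi$ be supported in $I$. The map $t\mapsto\chi e^{-t\xi^2v/2}$ is smooth in this norm. Differentiate \eqref{eq:null} $n$ times at $t=1/2$ and absorb $(-\xi^2/2)^n$ into $\chi$. This gives
\begin{equation}\label{eq:powers}
\Lambda\big(\chi\,v^ne^{-\xi^2v/4}\big)=0\qquad\text{for all }n\ge0\text{ and all such }\chi .
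\end{equation}

We now remove $\xi$ from the exponent. For $j\ge0$,
\[
\chi\,v^je^{-sv}=\sum_{n\ge0}\frac{\chi\,(\xi^2/4-s)^n}{n!}\;v^{n+j}e^{-\xi^2v/4}.
\]
On $I$ we have $(sv/4)^ne^{-\xi^2v/4}/n!\le2^{-n}e^{-sv/4}$, and two derivatives in $\xi$ cost at most a constant times $(1+n)^2(1+v)^2$. So the series converges in $\|\cdot\|$. Each term is of the form \eqref{eq:powers}, and hence $\Lambda(\chi v^je^{-sv})=0$.

Put $\check\chi(x)=\int e^{i\xi x}\chi(\xi)\,\dd\xi$. The complex measure $e^{-sv}\int\check\chi(x)\,m(\dd x,\dd v)$ on $[0,\infty)$ has an exponential moment, and all its moments vanish, so it is zero. Since $\xi_0\neq0$ was arbitrary, for each bounded Borel set $B$ the Fourier transform of the tempered measure $m(\cdot\times B)$ is supported at the origin. This measure therefore has a polynomial density, and \eqref{eq:mass} forces the polynomial to be constant.
\end{proof}

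\begin{proposition}\label{prop:wilks}
If the law of $|U|$ in a scalar quadratic experiment is the same for almost every $h$, then the experiment is mixed normal.
\end{proposition}

\begin{proof}
For $t\in(0,1)$, the bounded function
\begin{equation}\label{eq:ut}
u_t(h)\equiv t^{-1/2}\,\E_h\exp\big\{-(1/t-1)U^2/2\big\}=\int\phi_{tv}(x-h)\,m(\dd x,\dd v)
\end{equation}
is constant almost everywhere. By Fubini's theorem, $\Lambda(\chi e^{-t\xi^2v/2})=\int\check\chi(h)u_t(h)\,\dd h$. This is zero because $\chi(0)=0$. Apply Lemma~\ref{lem:fourier}.
\end{proof}

Next we show that, at any given level, a procedure can match the Wald interval only by being the Wald interval.

\begin{proposition}\label{prop:sets}
Consider a scalar quadratic experiment with $\E_0\sqrt V<\infty$. Let $z>0$, and let $\psi$ satisfy \eqref{eq:psi} with $c=1$ for almost every $h$. Then $\psi(h)=\ind_{\{|X-h|\le z\sqrt V\}}$ almost everywhere for $\dd h\otimes\PP_0$, and $\PP_h(|U|\le z)=\gamma(z)$ for almost every $h$.
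\end{proposition}

\begin{proof}
We use a Laplace prior, because on each half-line it shifts the Gaussian likelihood without changing its variance. For $\lambda>0$ put
\[
\rho(h)=e^{-\lambda|h|}L_h,\qquad M=\int\rho(h)\,\dd h,\qquad r(h)=\rho(h)-\frac{M\phi(z)}{\sqrt V},
\]
and let $\beta=\gamma(z)-2z\phi(z)=\int(\phi(y)-\phi(z))^+\dd y$. We have $\E_0M=\int e^{-\lambda|h|}\dd h<\infty$. By Fubini's theorem and the second inequality in \eqref{eq:psi},
\begin{equation}\label{eq:lower}
\E_0\int\psi r\,\dd h\ \ge\ \beta\,\E_0M+\int e^{-\lambda|h|}\big(\E_h\psi(h)-\gamma(z)\big)\,\dd h .
\end{equation}

For an upper bound, let $\tilde\rho(h)=e^{-\lambda h}L_h$ if $X\ge0$, and $\tilde\rho(h)=e^{\lambda h}L_h$ otherwise. Then $\tilde\rho\ge\rho$, and $\tilde\rho=(M+R)q$, where $q$ is a normal density with variance $V$ and
\[
R=\int_0^\infty2\sinh(\lambda u)\,e^{-u|X|/V-u^2/(2V)}\,\dd u .
\]
Thus $r\le M(q-\phi(z)/\sqrt V)+Rq$, which gives $\int r^+\le\beta M+R$. Since also $\int r^+\le M$,
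\begin{equation}\label{eq:upper}
\int r^+\dd h\le\beta M+\min(M,R).
\end{equation}
If $|X|/V\ge\lambda$, the integrand of $R$ is at most $e^{-u^2/(2V)}$. If $|X|/V<\lambda$, then $\rho(h)\le e^{-h^2/(2V)}$. In both cases $\min(M,R)\le\sqrt{2\pi V}$. As $R\to0$ when $\lambda\downarrow0$, dominated convergence gives $\E_0\min(M,R)\to0$.

Subtracting \eqref{eq:lower} from the expectation of \eqref{eq:upper}, we find
\[
\int e^{-\lambda|h|}\big(\E_h\psi(h)-\gamma(z)\big)\,\dd h+\E_0\int\big((1-\psi)r^++\psi r^-\big)\,\dd h\ \le\ \E_0\min(M,R).
\]
Both integrands are nonnegative. As $\lambda\downarrow0$, $r(h)$ tends to a positive multiple of $\phi((X-h)/\sqrt V)-\phi(z)$. By Fatou's lemma, $\E_h\psi(h)=\gamma(z)$ for almost every $h$, and $\psi$ is almost everywhere the indicator of the set where this limit is positive.
\end{proof}

\subsection{Several parameters}\label{sec:multi}

The count of one arm may respond to the parameter of another, and the scalar results do not detect this. Linear combinations do. Because the horizon is fixed, their second moments are enough.

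\begin{proposition}\label{prop:multi}
Consider a quadratic experiment of dimension $K$ with $\sum_kw_k/V_k=1$ a.s. If, for every $c\ne0$, $\E_h\tau_c^2$ is finite and free of $h$, then the experiment is mixed normal.
\end{proposition}

\begin{proof}
Let $p=V/\sum_jV_j$. The constraint gives $\sum_jV_j=\sum_kw_k/p_k$, so $p$ determines $V$. We use the following fact twice:
\begin{equation}\label{eq:stieltjes}
\int\frac{\sigma(\dd p)}{b'p}=0\ \text{ for all }b\in(0,\infty)^K\quad\Longrightarrow\quad\sigma=0,
\end{equation}
for every finite signed measure $\sigma$ on the simplex. To see this, put $b_k=1-y_k$ and expand $(1-y'p)^{-1}$ around $y=0$. All moments of $\sigma$ vanish.

Take $c_k=\epsilon_k\sqrt{b_k}$ with signs $\epsilon_k=\pm1$. The $U_k$ are square integrable by hypothesis, and
\[
\E_h\tau_c^2-1=\sum_kb_k\,\E_h\frac{p_k(U_k^2-1)}{b'p}
+\sum_{j\ne k}\epsilon_j\epsilon_k\sqrt{b_jb_k}\;\E_h\frac{\sqrt{p_jp_k}\,U_jU_k}{b'p}.
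\]
The left side is free of $h$ for every choice of signs. Averaging over the signs, with weight $1$ or $\epsilon_j\epsilon_k$, shows that the first sum and each expectation in the second sum are free of $h$. By \eqref{eq:stieltjes}, so is the signed measure $\E_h[U_jU_k;V\in\cdot\,]$ for $j\ne k$.

For $g\in C_c((0,\infty)^K)$, the function $G(h)=\E_hg(V)$ is bounded. It is smooth, since $X$ has all exponential moments on the event that $V$ lies in a compact set. Differentiating $L_h$ gives, for $j\neq k$,
\[
\partial_j\partial_kG=\E_h\frac{U_jU_k\,g(V)}{\sqrt{V_jV_k}},\qquad
\partial_k^2G=\E_h\frac{(U_k^2-1)\,g(V)}{V_k}.
\]
The mixed derivatives are constant, hence zero because $G$ is bounded. So $\partial_k^2G$ depends on $h_k$ only. As $g$ is arbitrary, the same holds for the measure $\sigma_{k,h}=\E_h[U_k^2-1;V\in\cdot\,]$.

Now vary $h_k$ alone. Only the $k$-th term of the first sum can change, and the sum is constant, so that term is constant. By \eqref{eq:stieltjes}, $\sigma_{k,h}$ is free of $h$. Hence $\partial_k^2G$ is constant, and the bounded function $G$ does not depend on $h_k$. The law of $V$ is therefore free of $h$.
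\end{proof}

\subsection{Characterization for bandits}\label{sec:bandit}

We call the bandit \emph{LAMN} if every limit experiment in Proposition~\ref{prop:limit} is mixed normal. LAN is the case of degenerate $V$. For $h$ a multiple of the unit vector $e_k$, the laws of $(X_k,V_k)$ form a scalar quadratic experiment. We call the bandit \emph{LAMN in $\theta_k$} if this scalar experiment is always mixed normal.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{ass:dqm}--\ref{ass:est} hold.

\smallskip\noindent
\textup{(A)} Fix $k$, let $c=e_k$, and let $h$ range over the multiples of $e_k$. The following are equivalent.
\begin{itemize}
\item[(i)] The bandit is LAMN in $\theta_k$.
\item[(ii)] $\ET_hg(V_{k,T})-\ET_0g(V_{k,T})\to0$ for all $h$ and all bounded continuous $g$.
\item[(iii)] $\PT_h(|\tau_{c,T}(h)|\le z)\to\gamma(z)$ for all $h$ and $z>0$.
\item[(iv)] $\ET_hg(|\tau_{c,T}(h)|)-\ET_0g(|\tau_{c,T}(0)|)\to0$ for all $h$ and all bounded continuous $g$.
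\end{itemize}
Under \eqref{eq:moment}, they are also equivalent to
\begin{itemize}
\item[(v)] For every $z>0$, some sequence of confidence sets matches the Wald interval at $z$.
\end{itemize}
\textup{(B)} Let $h$ range over $\R^K$. The following are equivalent: the bandit is LAMN; (ii) holds for the vector $V_T$; (iii) holds for every $c\ne0$; (iv) holds for every $c\ne0$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:limit}(a), each of (i)--(iv) holds if and only if its exact counterpart holds in every limit experiment. The equivalence of (i) and (ii) was noted after \eqref{eq:m}. In a mixed normal experiment $\tau_c$ is standard normal, so (i) implies (iii). Clearly (iii) implies (iv), and it implies (v) with the Wald interval itself.

In (A), (iv) implies (i) by Proposition~\ref{prop:wilks}. Suppose (v) holds, and fix a limit experiment. Condition \eqref{eq:moment} and Fatou's lemma give $\E_0\sqrt{V_k}<\infty$. For each rational $z>0$, take $\psi$ from Proposition~\ref{prop:limit}(b) and replace it by its $\PP_0$-conditional expectation given $(X_k,V_k)$. This preserves \eqref{eq:psi}, since $L_h$ is a function of $(X_k,V_k)$. By Proposition~\ref{prop:sets}, $|U_k|$ has distribution function $\gamma$ for almost every $h$. Proposition~\ref{prop:wilks} gives (i).

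In (B), suppose that (iv) holds for every $c$. Part (A) shows that $|U_k|$ has distribution function $\gamma$ under $\PP_0$, and hence under every $\PP_h$. Since $\tau_c^2\le\sum_kU_k^2$, the moment $\E_h\tau_c^2$ is finite, and it is free of $h$. Apply Proposition~\ref{prop:multi}.
\end{proof}

\begin{remark}
Take any scheme with sampling probabilities bounded below, and suppose the expected share of arm $k$ has different limits under two local values of $\theta_k$. Then (ii) fails. So at some level, every confidence set either undercovers or is longer than the Wald interval, under some local alternative. In particular, the Wald intervals cannot be merely conservative. The word ``mixed'' cannot be dropped from (i): a coin toss between two randomized controlled trials gives valid inference without stability.
\end{remark}

For the treatment effect alone, less than LAMN is needed. Following \citet{AWZb}, call a scheme \emph{translation invariant} if adding a constant to all rewards does not change its sampling probabilities.

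\begin{proposition}\label{prop:effect}
Let Assumptions~\ref{ass:dqm}--\ref{ass:est} hold with $K=2$, $n_1=n_2=T$, location parameters $\theta_k$, and a translation invariant scheme. Let $c=(1,-1)'$ and let $h$ range over $\R^2$. Then (iii) and (iv) are each equivalent to (ii) for $V_{1,T}+V_{2,T}$. So is (v), if \eqref{eq:moment} holds for both arms.
\end{proposition}

\begin{proof}
Let $\iota=(1,1)'$. The law of $V_T$ is the same under $h$ and $h+t\iota$, and so is that of $V$ in any limit experiment. Disintegrate $m=m_v(\dd x)\,\PP_0(V\in\dd v)$. For almost every $v$, the continuous function
\[
h\mapsto\E_0[L_h\,|\,V=v]=\int\phi_{v_1}(x_1-h_1)\,\phi_{v_2}(x_2-h_2)\,m_v(\dd x)
\]
is invariant under translation along $\iota$. By uniqueness of Laplace transforms, so is $m_v$. In the coordinates $(x_1-x_2,x_2)$ it is thus a product whose second factor is Lebesgue measure. Integrating out $x_2$ leaves the kernel $\phi_{v_1+v_2}(c'x-c'h)$. Hence $(c'X,V_1+V_2)$ is a scalar quadratic experiment with parameter $c'h$ and $t$-statistic $\tau_c$. Proposition~\ref{prop:wilks} gives the first claim.

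For (v) we use the Hunt--Stein argument. The functions $\psi$ satisfying \eqref{eq:psi} form a nonempty, convex, weak$^*$-compact subset of $L^\infty(\dd\delta\otimes\PP_0)$. Since $m$ is invariant, this set is preserved by the translations $x\mapsto x+t\iota$. By the Markov--Kakutani theorem it contains an invariant element, which is almost everywhere a function of $(\delta,c'X,V)$. Condition this element on $(c'X,V_1+V_2)$, and apply Propositions~\ref{prop:sets} and~\ref{prop:wilks} as before.
\end{proof}

\begin{remark}
If $J_1=J_2$, the condition says that the law of $|D_{1,T}/T-1/2|$ does not respond to the gap. The scheme may learn which arm should receive the majority of the pulls, but not how large that majority should be. Explore-then-commit with a fixed exploration fraction qualifies, although it is not LAMN at equal means. For Gaussian rewards, the sufficiency goes back to \citet{RS74}.
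\end{remark}

\subsection{Finite samples}\label{sec:finite}

Let arm $k$ be $\mathcal N(\theta_k+h/\sqrt n,1)$ for an arbitrary $n>0$, and suppose it is pulled at least once. With $\bar Y_k$ its sample mean, $X=\sqrt n(\bar Y_k-\theta_k)$ and $V=n/D_{k,T}$ form an exact scalar quadratic experiment with $V\le n$. Propositions~\ref{prop:wilks} and~\ref{prop:sets} then apply at every $T$. They show that the intervals $\bar Y_k\pm z/\sqrt{D_{k,T}}$ have at least nominal coverage, for all $z$ and all values of the mean, if and only if the law of $D_{k,T}$ does not depend on that mean.

The next result is an approximate version of the necessity. It is uniform in $K$, $T$, $n$ and the scheme, and it does not use Assumption~\ref{ass:scheme}(b).

\begin{proposition}\label{prop:uniform}
For all $L,\eta>0$ there is $\varepsilon>0$ with the following property. If a scalar quadratic experiment satisfies $|\PP_h(|U|\le z)-\gamma(z)|\le\varepsilon$ for all $z>0$ and $|h|\le1/\varepsilon$, then $|\E_he^{-V}-\E_0e^{-V}|\le\eta$ for all $|h|\le L$.
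\end{proposition}

\begin{proof}
Take experiments that satisfy the hypothesis with $\varepsilon_j\to0$. Let $m_j$ be their measures and $G_j(h)=\E_he^{-V}$. It suffices to find a subsequence along which $G_j$ tends to a constant, uniformly on compact sets.

By \eqref{eq:mass}, a subsequence of $m_j$ converges vaguely to a measure $m$ on $\R\times[0,\infty)$ that also satisfies \eqref{eq:mass}. The convergence extends to continuous integrands that vanish at infinity after multiplication by $(1+x^2)(1+\sqrt v)$. The functions $u_t$ in \eqref{eq:ut} tend boundedly to $1$, so $m$ satisfies \eqref{eq:null}. By Lemma~\ref{lem:fourier}, $m=\dd x\,\nu(\dd v)$. Hence, for $\pi\in C_c(\R)$,
\[
\int\pi G_j\,\dd h=\int e^{-v}(\pi*\phi_v)(x)\,\dd m_j\to\int\pi\,\dd h\int e^{-v}\,\nu(\dd v).
\]

It remains to prove asymptotic equicontinuity on compact sets. We have $\dd\PP_{h+\delta}/\dd\PP_h=\exp\{\delta U/\sqrt V-\delta^2/(2V)\}$. On $\{V\ge\alpha,|U|\le B\}$ this exceeds $1-\alpha$ once $|\delta|\le\delta_0(\alpha,B)$. Integrating $1-e^{-V}\le\min(V,1)$ gives
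\[
G_j(h+\delta)\le G_j(h)+2\alpha+1-\gamma(B)+\varepsilon_j
\]
for $|h|\le1/\varepsilon_j$. Exchange $h$ and $h+\delta$ for the reverse inequality.
\end{proof}

\begin{remark}
Suppose the worst-case expected regret over Gaussian arms is at most $C\sqrt T$. Take $n=T$, $L=10C$ and $\theta=0$. At $h=-L$ the expected share of arm $k$ is at most $1/10$, and at $h=L$ it is at least $9/10$. As $q\mapsto e^{-1/q}$ is $1$-Lipschitz, the two values of $\E_he^{-V}$ differ by at least $e^{-1}-1/5$. So the worst two-sided coverage error exceeds a positive constant that depends only on $C$. This complements the results of \citet{PK25} and \citet{CL26} on the instability of minimax optimal schemes.
\end{remark}

\section{Illustrations}\label{sec:ex}

The three examples below have Gaussian rewards with unit variance and are localized at $\theta=0$ with $n_k=T$. Each starts with $n$ pulls of arm~1 and then chooses the final counts on the basis of $Y$, which denotes $\sqrt n$ times the mean of these $n$ rewards. We write $\lambda=\E Y$. In the first two examples $K=2$, and $\rho_i=(i+1)^{-1/2}$ is the correlation between $Y$ and the $t$-statistic $\zeta_i$ based on $(i+1)n$ pulls of arm~1.

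\paragraph{Normality at one parameter value is not enough.}
Let $T=5n$. Define $P_ig(y)=\E g(\rho_iy+(1-\rho_i^2)^{1/2}\zeta)$ with $\zeta$ standard normal, and put
\[
g_1=(P_2-P_3)\sin,\qquad g_2=(P_3-P_1)\sin,\qquad g_3=(P_1-P_2)\sin .
\]
Choose $D_{1,T}=(i+1)n$ with probability $(2+g_i(Y))/6$, for $i=1,2,3$. At $\theta_1=0$ the $t$-statistic of arm~1 has density $\phi\,(1+\sum_iP_ig_i/6)$. This equals $\phi$, because the $P_i$ commute. But $\E g_1(Y)=e^{-1/2}\{\sin(\rho_2\lambda)-\sin(\rho_3\lambda)\}$, so (ii) fails.

\paragraph{Finitely many levels are not enough.}
Given $z_1,\dots,z_r$, let $T=(r+4)n$. Choose $D_{1,T}=(i+1)n$ with probability $1/(r+2)+s_i\sin Y$, for $i=1,\dots,r+2$, where $\sum_is_i=0$. By symmetry, the coverage at $z$ equals
\[
\gamma(z)+\sin\lambda\,\sum_is_i\,\E\big[\cos(Y-\lambda);\,|\zeta_i|\le z\big],
\]
and the expectations do not depend on $\lambda$. Some small $s\ne0$ with $\sum_is_i=0$ makes the last sum vanish at $z_1,\dots,z_r$. Coverage at these levels is then exact for every parameter value, and (ii) fails.

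\paragraph{With shared parameters the converse is false.}
The model of \citet{AWZa} lets several arms depend on the same parameter. Let $\theta\in\R^2$, and let four arms have means $x_k'\theta$, with $x_1=(1,0)'$, $x_2=(0,1)'$, $x_3=(1,1)'$ and $x_4=(2,0)'$. Fixed shares $q_k$ give least squares the asymptotic covariance $\Sigma=(\sum_kq_kx_kx_k')^{-1}$. The shares with all $q_k>1/5$ correspond one-to-one to an open set $\mathcal O$ of positive definite matrices. Let $n=\lfloor T/5\rfloor$.

For fixed shares, the limiting joint law of $Y$ and the least squares $t$-statistic $\tau_c$ for $c'\theta$ depends on $\Sigma$ only through their covariance. This covariance is a constant multiple of
\[
\kappa_c(\Sigma)=\frac{e_1'\Sigma c}{(c'\Sigma c)^{1/2}} .
\]
We construct distinct laws $\nu_+$ and $\nu_-$ on $\mathcal O$ under which $\kappa_c$ has the same distribution for every $c$. Use the coordinates
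\[
\Sigma=e^{2\omega}\begin{pmatrix}1&a/b\\ a/b&(1+a^2)/b^2\end{pmatrix},\qquad b>0 .
\]
For $c=(y,1)'$ we find $\kappa_c=e^\omega u/\sqrt{1+u^2}$ with $u=a+yb$. So for smooth $F$, the function $G=F(\kappa_c)$ satisfies $\partial_\omega G=(1+u^2)\,u\partial_uG$. On functions of $(\omega,u)$, the operator $\partial_a$ acts as $\partial_u$, and $\mathcal D=a\partial_a+b\partial_b$ acts as $u\partial_u$. Differentiate twice in $u$ and use $\partial_u^2(u^2\,\cdot)=(u\partial_u+1)(u\partial_u+2)$. This gives $\mathcal LG=0$ for
\[
\mathcal L=\partial_a^2(\mathcal D-\partial_\omega)+(\mathcal D+1)(\mathcal D+2)\mathcal D ,
\]
an operator that does not involve $y$. It also annihilates functions of $\kappa_{e_1}=e^\omega$.

Take a nonzero $\chi\ge0$ in $C_c^\infty(\mathcal O)$, and let $\sigma=\mathcal L^*\chi$, where $\mathcal L^*$ is the formal adjoint. Then $\int F(\kappa_c)\,\sigma=0$ for all $c$ and all smooth $F$, including $F=1$. Also $\sigma\ne0$, because $\mathcal Lb=6b$ gives $\int b\,\sigma>0$. Let $\nu_+$ and $\nu_-$ be the normalized positive and negative parts of $\sigma$.

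The scheme draws $\Sigma$ from $\nu_+$ if $Y>0$ and from $\nu_-$ otherwise, and implements the corresponding shares up to rounding. Write $\Pr_\Sigma$ for the limit law under $\theta=h/\sqrt T$ with fixed shares. The limiting distribution function of $\tau_c$ under the scheme is
\[
\int{\Pr}_\Sigma(Y>0,\tau_c\le z)\,\nu_+(\dd\Sigma)+\int{\Pr}_\Sigma(Y\le0,\tau_c\le z)\,\nu_-(\dd\Sigma).
\]
Both integrands are functions of $\kappa_c$, so $\nu_-$ may be replaced by $\nu_+$. The sum is then the standard normal distribution function, for every $c$ and $h$. Yet the limit law of $\Sigma$ is $\Pr(Y>0)\nu_++\Pr(Y\le0)\nu_-$, which depends on $h_1$. All $t$-statistics are valid and the experiment is not LAMN. Proposition~\ref{prop:main}(B) thus relies on each arm having its own parameter.

\end{document}
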